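# How Far Can Muon Stray from the River? A Sharp Arrival-Time Law under Weak Spectral Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

When spectral components do not interact, the Muon flow moves each of them to its target at unit speed and arrives in constant time. Shen et al. (2026) extend this picture to three interacting components in mixed-spectrum matrix sensing (MSMS), once the trajectory has reached the river. We determine how much of it survives with arbitrarily many components. Suppose the normalized Hessian differs from the identity by an operator of trace norm at most $\tau$. For every fixed $\tau>0$, the worst-case arrival time on the MSMS invariant manifold in dimension $n$ is
$$2^{(1/2+o(1))\ln n/\ln\ln n}.$$
We obtain the sharp exponent for all growing $\tau=o(\ln n)$, and show that the time becomes polynomial at $\tau\asymp\ln n$. The lower bound is a cascade that inflates nuisance components, and it holds for every learning-rate and momentum schedule. The same law governs well-conditioned matrix quadratics, with no invariant manifold or commutativity assumption. There, one slightly flatter direction in an otherwise isotropic valley attains the bound, while gradient flow needs only logarithmic time.

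## 1 Introduction

Muon [1] updates a weight matrix along the polar factor of its momentum. A common explanation for its fast early progress is that this update advances all spectral components at the same speed. Shen et al. [2] make the explanation precise in their MSMS model, which has a signal block and two nuisance blocks. Without coupling, Muon follows a piecewise linear path to the solution. With coupling, they prove that it travels along the river in $O(1/\eta)$ steps of size $\eta$, compared with $O(\eta^{-1}\log(1/\eta))$ for gradient descent (GD).

The coupled result assumes a bounded signal coordinate and starts counting after a hill-reduction time. It leaves open the length of the whole journey when there are many nuisance blocks. One might expect a dimension-free bound at least for nearly isotropic measurements, because a small change in the Hessian has little effect on the loss.

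We show that no such bound exists, and we find the bound that replaces it. Let $\tau$ bound the trace norm of the anisotropic part of the normalized Hessian. The worst-case arrival time from unit distance behaves as follows.

| Coupling budget | Worst-case arrival time |
|---|---|
| $\tau=0$ | $1$ |
| fixed $\tau>0$ | $2^{(1/2+o(1))\ln n/\ln\ln n}$ |
| $\Omega(1)\le\tau=o(\ln n)$ | $2^{(1/2+o(1))\ln n/\ln(\tau^{-1}\ln n)}$ |
| $\tau=\Theta(\ln n)$ | $n^{\Theta(1)}$ |

The slowdown comes from the equal speeds themselves. A block of large rank can determine the sign of the gradient on a much smaller block. While the large block approaches its target, the small one moves away just as quickly. Its return then drives a still smaller block outward, and the distance nearly doubles at each stage.

Our main work is to show that no arrangement does asymptotically worse. A trace budget can be substantial at only a few spectral scales. At all other scales, roughly doubling the elapsed time yields a large gain. Section 4 carries this out for MSMS, and Section 5 for general matrix quadratics.

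## 2 Related Work

**Trajectories of Muon.** The closest work is [2], whose model we use with arbitrary block ranks and an arbitrary number of blocks. The three-block reduction goes back to Braun et al. [3], who prove that spectral descent keeps nuisance components small in spiked phase retrieval. Ma et al. [4] prove condition-number-free convergence for matrix factorization, and Rhee et al. [5] study its uniform growth phase. These analyses involve decoupled modes or a fixed number of coupled blocks.

**Limitations of Muon.** Constant steps can prevent convergence on quadratics [6, 7]. Shulgin et al. [8] analyze fast and slow line-search regimes for Hessians that act by left multiplication. For those Hessians, an orthogonal initial error makes Muon point directly at the minimizer. Our hard quadratic also starts from an orthogonal error, but its Hessian is not of that form. Other negative results concern nonsmooth losses [9] and stochastic complexity [10]. The obstruction studied here persists for smooth losses, exact gradients and infinitesimal steps.

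**Extinction times and path lengths.** Finite-time convergence of signed gradient flows is classical [11]. On a quadratic, the Muon flow is a gradient flow of a one-homogeneous function. The general extinction bounds of Bungert et al. [12] place its arrival time between $1$ and $O(\sqrt n)$ in our well-conditioned setting. We know of no earlier determination of the order between these bounds.

Geometrically separated scales appear in the path-length bounds of Gupta et al. [13]. Geometrically growing delays along a chain appear in Du et al. [14]. Lemma B.1(ii) uses an inequality from the analysis of greedy approximation by DeVore and Temlyakov [15], and our splitting at a threshold is the usual one from real interpolation.

## 3 Preliminaries

**Muon optimizer.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. Given $\eta_k>0$, $\xi_k\ge0$ and $M_{-1}=0$, Muon performs
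$$M_k=\nabla\mathcal L(X_k)+\xi_kM_{k-1},\qquad X_{k+1}=X_k-\eta_k\,\mathtt{msign}(M_k).$$
Here $\mathtt{msign}$ returns a nearest orthogonal matrix. *Simplified Muon* has $\xi_k=0$. Time means accumulated learning rate, so time $T$ corresponds to $T/\eta$ steps of size $\eta$.

**Weak coupling.** For a budget $\tau>0$, put
$$q=\frac{\ln n}{\tau},\qquad \ell=\frac{\ln n}{2\ln q}.$$
The *weak regime* means that $n\to\infty$, $\tau=\tau(n)$ is bounded away from zero, and $\tau=o(\ln n)$. Then $q\to\infty$ and $\ell=\Omega(\ln n/\ln\ln n)$. Both upper bounds use the parameters
$$\theta=(\ln q)^2/q,\qquad \delta=(\ln q)^{-4}.\tag{1}$$
They tend to zero and satisfy $\tau/\theta=o(\ell)$. We take $n$ large enough that $\theta\le1$ and $\delta\le1/100$.

**Quiet scales.** Let $a_1,\dots,a_n\ge0$ satisfy $\sum_i a_i^2\le\tau$. Define
$$h(u)=\frac1u\sum_{ua_i\ge1}a_i+u\sum_{ua_i<1}a_i^3,$$
and call $u>0$ *quiet* if $h(u)\le\theta$.

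**Lemma 3.1 (Most scales are quiet).** *If $u$ is quiet, then*
$$\sum_{ua_i\ge1}a_i\le\theta u,\qquad \#\{i:ua_i\ge1\}\le\theta u^2,\qquad \sum_{ua_i<1}a_i^3\le\theta/u.\tag{2}$$
*A positive sequence with $u_{k+1}\le u_k/2$ has at most $4\tau/\theta$ terms that are not quiet.*

*Proof.* The first and third bounds are immediate, and the second follows from the first. Each $a_i>0$ contributes $a_i^2\min\{ua_i,(ua_i)^{-1}\}$ to $h(u)$. Summing two geometric series gives $\sum_kh(u_k)\le4\tau$. ∎

## 4 Mixed-spectrum Matrix Sensing with Many Blocks

### 4.1 Problem Setting

**Sensing model.** Let $I_n=P_0+\dots+P_d$ be a decomposition into mutually orthogonal projectors of ranks $r_j\ge1$. The ground truth is $P_0$. Following [2], take
$$A=\Gamma+\sum_j\pi_jP_j,\qquad \mathcal L(X)=\tfrac12\,\mathbb E\langle A,XX^\top-P_0\rangle^2.$$
Here $\pi\sim\mathcal N(0,\Sigma)$, and $\Gamma$ is an independent GOE matrix with $\mathbb E\langle\Gamma,Z\rangle^2=\frac2n\|Z\|_F^2$ for symmetric $Z$. The model of [2] has $d=2$ and equal ranks.

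As a function of $XX^\top$, the loss has Hessian $\frac2n(I+\mathcal E)$, where
$$\mathcal E=\frac n2\sum_{j,m}\Sigma_{jm}P_j\otimes P_m\succeq0.$$
We call $\operatorname{tr}\mathcal E$ the *coupling* of the instance.

**Invariant manifold and reduced loss.** Consider $X=\sum_jx_jP_j$. Up to a fixed right rotation, this is the manifold used in [2], and it contains every initialization $\epsilon I$. Choose vectors $v_j$ with $\langle v_j,v_m\rangle=\frac n2\Sigma_{jm}$, and set
$$z_j=x_j^2-\mathbf 1_{j=0},\qquad \lambda=\sum_jr_jz_jv_j,\qquad g_j=z_j+\langle v_j,\lambda\rangle.$$
Direct calculation gives $\operatorname{tr}\mathcal E=\sum_jr_j|v_j|^2$ and
$$F:=n\mathcal L=\sum_jr_jz_j^2+|\lambda|^2=\sum_jr_jg_jz_j,\qquad \nabla\mathcal L=\frac4n\sum_jg_jx_jP_j.\tag{3}$$
We resolve a zero momentum block by an arbitrary sign $\pm1$. Muon then preserves the manifold.

**Reduced flow.** A *Muon flow* is a path $x(t)\in[0,\infty)^{d+1}$ with 1-Lipschitz coordinates such that, for almost every $t$,
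$$\dot x_j=1\ \text{ if }g_j<0,\qquad \dot x_j=-1\ \text{ if }g_j>0\text{ and }x_j>0.\tag{4}$$
A step of simplified Muon raises $|x_j|$ by $\eta$ when $g_j<0$. It lowers $|x_j|$ by $\eta$ when $g_j>0$ and $|x_j|\ge\eta$. Hence every locally uniform limit of the interpolated magnitudes as $\eta\to0$ satisfies (4). Such limits exist by Arzelà–Ascoli.

The *arrival time* is $T=\inf\{t:F(t)=0\}$. Let $T_{\rm MS}(n,\tau)$ be its supremum over all instances with coupling at most $\tau$ and all Muon flows starting in $[0,1]^{d+1}$.

### 4.2 Dynamics Analysis

**The diagonal case.** If $\Sigma$ is diagonal, then $g_j=(1+r_j|v_j|^2)z_j$. Every block heads directly for its target, and $T\le1$, as in [2, Proposition 4.1].

**The general PSD case.** Correlations between neighboring blocks already change the answer.

**Theorem 4.1 (A cascade under every schedule).** *Let $n\ge8$, $\tau>0$ and $0<\gamma\le\frac12$. Set*
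$$B=\left\lceil\frac{q+2}{\gamma^2}\right\rceil,\qquad s=\left\lfloor\frac{\ln(n/2)}{2\ln B}\right\rfloor,\qquad R=\frac12\left(\frac2{1+\gamma}\right)^s,$$
*and suppose $s\ge1$. There is an instance with coupling at most $\tau$ and $\|\mathcal E\|\le4/q$ for which the following hold from $X_0=\epsilon I$, for every $0<\epsilon\le\frac12$.*

*(i) For all learning rates and momentum coefficients, a fixed nuisance coordinate of $X_k$ equals $\epsilon+\sum_{i<k}\eta_i$ whenever this quantity is at most $R$. Any run with $X_kX_k^\top\to P_0$ has $\sup_k\|X_k\|\ge R$ and $\sum_k\eta_k\ge R$.*

*(ii) Every Muon flow reaches operator norm $R$ and has $T\ge R$.*

In the weak regime $\|\mathcal E\|\to0$, so the population sensing operator is asymptotically an isometry on all symmetric matrices. Even so, at constant step size a nuisance component keeps growing for about $R/\eta$ steps. The next theorem shows that this example is extremal.

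**Theorem 4.2 (Sharp arrival time in MSMS).** *In the weak regime,*
$$\log_2T_{\rm MS}(n,\tau)=(1+o(1))\,\frac{\ln n}{2\ln(\tau^{-1}\ln n)}.$$
*If $\tau=\Theta(\ln n)$, then $T_{\rm MS}(n,\tau)=n^{\Theta(1)}$.*

The upper bound counts time from initialization to exact recovery. It assumes neither a hill-force tube nor a bounded trajectory. The lower bound shows that the conditional $O(1/\eta)$ estimate of [2] cannot become a dimension-free bound on the whole run with many blocks. For fixed $\tau$, even a polylogarithmic factor in $n$ is insufficient. Appendix A proves both theorems.

## 5 The Same Law in Generalized Settings

The block structure makes MSMS commutative. We now remove it and consider
$$f(X)=\tfrac12\langle X-X^\star,\mathcal H(X-X^\star)\rangle,\qquad X\in\mathbb R^{n\times n},$$
where $\mathcal H=I+\mathcal E$ is any self-adjoint operator on matrices with
$$\kappa^{-1}I\preceq\mathcal H\preceq\kappa I,\qquad \operatorname{tr}|\mathcal E|\le\tau.\tag{5}$$
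This class includes an isotropic bulk with $k$ outlying eigenvalues, for which one can take $\tau=k(\kappa-1)$. Outliers may be steeper or flatter than the bulk, and their eigenmatrices are arbitrary.

The small-step limit of simplified Muon is
$$\dot X=-S,\qquad \|S\|\le1,\qquad \langle S,\nabla f(X)\rangle=\|\nabla f(X)\|_*.\tag{6}$$
This inclusion has a unique solution (Appendix B.1). Let $T_{\rm Q}(n,\tau,\kappa)$ be the supremum of its arrival time at $X^\star$, over (5) and $\|X(0)-X^\star\|\le1$.

**Theorem 5.1 (Sharp arrival time on matrix quadratics).** *Fix $\kappa>1$. In the weak regime,*
$$\log_2T_{\rm Q}(n,\tau,\kappa)=(1+o(1))\,\frac{\ln n}{2\ln(\tau^{-1}\ln n)}.$$
*For fixed $\tau$, the lower bound is attained from $X(0)=I$ by objectives*
$$f(X)=\tfrac12\|X\|_F^2-\tfrac{\beta_n}2\langle V_n,X\rangle^2,\qquad \|V_n\|_F=1,\qquad 0<\beta_n\to0.\tag{7}$$
*On these objectives, $\|X(t)\|=1+t$ up to time $2^{(1-o(1))\ell}$.*

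Objective (7) is a valley with one river direction and isotropic hills, and its condition number tends to one. Gradient flow satisfies $\|X(t)\|_F\le\sqrt n\,e^{-(1-\beta_n)t}$, so it reaches any inverse-polynomial accuracy in time $O(\ln n)$. After any fixed power of $\ln n$, Muon is still moving away from the solution in operator norm. Appendix B gives the proof.

## 6 Conclusion

Under a bounded coupling budget, Muon's worst-case arrival time is superpolylogarithmic but subpolynomial in the dimension. The leading constant in its exponent is the same for factorized sensing and for general matrix quadratics. The flow decreases the loss throughout the cascade, because the growing components have much smaller rank than the shrinking ones. A loss curve can therefore hide the excursion.

Our upper bounds concern the momentum-free flow and, for MSMS, its invariant manifold. The results are asymptotic, and we make no empirical claim about language models. An upper bound for factorized sensing off the manifold remains to be found.

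## A Additional Details for Section 4

### A.1 The Cascade

*Proof of Theorem 4.1.* Take $r_j=B^{2(s-j)}$ for $0\le j\le s$. These ranks sum to less than $2B^{2s}\le n$. Put the remaining dimensions in one further block with $v_{s+1}=0$. For orthonormal vectors $e_1,\dots,e_{s+1}$, set
$$w_0=e_1,\qquad w_j=e_j-e_{j+1}\quad(1\le j\le s),\qquad v_j=\frac{w_j}{\sqrt{qr_j}}.$$
Since $B\ge8$ and $n\ge8$, we have $2s+1\le\ln n$. The coupling is therefore $(2s+1)/q\le\tau$. In the orthonormal system $P_j/\sqrt{r_j}$, the operator $q\mathcal E$ is the Gram matrix of the $w_j$. Its absolute row sums are at most $4$, so $\|\mathcal E\|\le4/q$.

Interpolate discrete iterates linearly in accumulated learning rate, and write $y=\epsilon+t$. For both the iteration and the flow, every coordinate is 1-Lipschitz and satisfies $|x_j|\le y$. Put $\zeta_0=1-x_0^2$ and $\zeta_j=x_j^2$ for $j\ge1$. For $1\le j\le s$, block $j+1$ contributes a nonpositive term to $g_j$, so
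$$qg_j\le(q+2)y^2-B\zeta_{j-1}.$$
Thus $g_j<0$ whenever $\zeta_{j-1}>\gamma^2y^2$.

Let $R_j=\frac12(2/(1+\gamma))^j$, and note that $R_1>\epsilon$. We prove by induction on $j\ge1$ that $x_j=y$ as long as $y\le R_j$.

Suppose $y<R_j$. If $j=1$, then $\zeta_0\ge1-y^2>\gamma^2y^2$. If $j\ge2$, the induction hypothesis and the Lipschitz bound give
$$x_{j-1}\ge\min\{y,\,2R_{j-1}-y\}>\gamma y.\tag{8}$$
In either case, $g_j<0$ at all times with $y<R_j$.

For the flow, (4) now gives $x_j=y$. For the iteration, induct also on the steps that start before $y$ reaches $R_j$. At each such step, $x_j$ has always been positive, so all gradient coefficients $g_jx_j$ so far are negative. The momentum coefficient is then negative, and $x_j$ increases by $\eta_k$.

Hence $x_s=y$ until it reaches $R_s=R$. It can approach zero only by first reaching $R$ and then spending time at least $R$ returning. This proves (i) and (ii). ∎

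### A.2 Energy Estimates

Fix an instance with coupling at most $\tau$ and a Muon flow starting in $[0,1]^{d+1}$. Then $x_j(t)\le1+t$. Put $a_j=|v_j|$. Quiet scales refer to the list in which $a_j$ is repeated $r_j$ times.

Since $\partial F/\partial z_j=2r_jg_j$, equation (4) gives
$$\dot F=-4D\quad\text{a.e.},\qquad D:=\sum_jr_jx_j|g_j|.\tag{9}$$
Cauchy–Schwarz gives $F(0)\le n(1+\tau)$.

A small signal coordinate can make the dissipation $D$ small even when the loss is large. To handle this, call a time *irregular* if $x_0^2<\frac12$ and $g_0<0$, and *regular* otherwise. We will use the fact that
$$|z_j|\le x_j^2\quad\text{unless }j=0\text{ and }x_0^2<\tfrac12.\tag{10}$$

**Lemma A.1.**

*(i) In an interval of length $w$, the regular times have measure at least $(w-1)/2$.*

*(ii) At a regular time, $g_jz_j\le x_j|g_j|\min\{x_j,F^{1/4}\}$ for every $j$.*

*(iii) If $\rho=1+t\ge2$, then $F(t+\rho)\le e^{-1/2}F(t)$.*

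*(iv) For every $t$, we have $T\le t+1+2F(t)^{1/4}$.*

*Proof.* (i) The function $\phi=\min\{x_0,1/\sqrt2\}$ is 1-Lipschitz, takes values in $[0,1]$, and has derivative $1$ at almost every irregular time. If the irregular times have measure $m$, then $m-(w-m)\le1$.

(ii) If $|z_j|\le x_j^2$, combine this with $z_j^2\le F$. Otherwise $j=0$ and $z_0<0\le g_0$, by (10) and regularity.

(iii) At regular times in $[t,t+\rho]$, equation (3) and part (ii) give $F\le2\rho D$. Thus $\dot F\le-2F/\rho$ on a set of measure at least $\rho/4$.

(iv) At regular times, $F\le F^{1/4}D$. Hence $(F^{1/4})'\le-1$ while $F>0$. Apply (i). ∎

### A.3 Progress at a Quiet Scale

**Lemma A.2.** *Let $\rho=1+t_0\ge2/\delta$, and write $F(t_0)=\theta u^2\rho^4$ with $u>0$. Set*
$$\Lambda=\theta u\rho^2/\delta,\qquad u'=2\theta u/\delta^3,\qquad t_1=t_0+(1+\sqrt\delta)\rho.$$
*If $u$ and $u'$ are quiet and $a_0\Lambda\notin(\frac12,\tau]$, then*
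$$F(t_1)\le\max\left\{(72\theta/\delta^3)^2,\ e^{-1/(6\sqrt\delta)}\right\}F(t_0).$$

*Proof.* We work on $[t_0,t_1]$, where $x_j\le3\rho$ and $|z_j|\le9\rho^2$.

**Step 1: $|\lambda|\le2\Lambda$ outside a set of measure at most $\delta\rho$.** Call a time *typical* if $D\le F(t_0)/(\delta\rho)$. By (9), the other times have measure at most $\delta\rho/4$.

Let $K=\{j:z_j\langle v_j,\lambda\rangle>0\}$. From $|\lambda|^2=\sum_jr_jz_j\langle v_j,\lambda\rangle$ we obtain
$$|\lambda|\le\sum_{j\in K}r_ja_j|z_j|.$$
For $j\in K$, the force $g_j$ has the sign of $z_j$, and $|g_j|\ge|z_j|$. Let $K'=\{j\in K:|z_j|\le x_j^2\}$. Then $\sum_{K'}r_j|z_j|^{3/2}\le D$. Split the sum over $K'$ at $ua_j=1$, and use (2) and Hölder's inequality. At a typical time this gives
$$\sum_{K'}r_ja_j|z_j|\le9\rho^2\theta u+(\theta/u)^{1/3}D^{2/3}\le(9+\delta^{-2/3})\theta u\rho^2\le\Lambda.$$
By (10), $K\setminus K'$ is empty at regular times. At irregular times it can contain only $j=0$, with $|z_0|\le1$. Therefore $|\lambda|\le\Lambda$ at typical regular times, and $|\lambda|\le\Lambda+r_0a_0$ at all typical times.

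If $a_0\Lambda>\tau$, then $r_0a_0\le\tau/a_0<\Lambda$, and the claim follows.

Otherwise $a_0\Lambda\le\frac12$. A typical regular time then has $x_0^2\ge\frac12$, since $x_0^2<\frac12$ would force $g_0<-\frac12+a_0\Lambda\le0$. So $\dot\phi=0$ at almost every typical regular time, while $\dot\phi=1$ at almost every irregular time. Integrating $\dot\phi$ bounds the measure of the irregular times by $1+\delta\rho/4$. The times that are irregular or atypical thus have measure at most $1+\delta\rho/2\le\delta\rho$.

**Step 2: weakly coupled blocks return.** Suppose $u'a_j<1$. Outside the exceptional set of Step 1,
$$|\langle v_j,\lambda\rangle|\le2\Lambda/u'=\delta^2\rho^2.$$
If also $x_j>2\delta\rho$, then $z_j>4\delta^2\rho^2-1>\delta^2\rho^2$. Hence $g_j>0$ and $\dot x_j=-1$.

Fix $t\in[t_0+\rho,t_1]$. If $x_j$ exceeded $2\delta\rho$ throughout $[t_0,t]$, we would get
$$x_j(t)\le\rho-(t-t_0)+2\delta\rho\le2\delta\rho,$$
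a contradiction. After its last visit to $[0,2\delta\rho]$, the coordinate can increase only on the exceptional set. Consequently $x_j\le3\delta\rho$ on $[t_0+\rho,t_1]$.

**Step 3: the energy falls.** By (2) at $u'$ and $|\lambda|\le\sqrt F$,
$$\sum_{u'a_j\ge1}r_jg_jz_j\le81\rho^4\theta u'^2+9\rho^2\theta u'\sqrt F.$$
The right side is at most $F/2$ whenever
$$F\ge F_1:=\theta(36u')^2\rho^4=(72\theta/\delta^3)^2F(t_0).$$
Suppose $F(t_1)>F_1$. At regular times in $[t_0+\rho,t_1]$, equation (3), Step 2 and Lemma A.1(ii) give $F/2\le3\delta\rho D$. Hence $\dot F\le-2F/(3\delta\rho)$. These times have measure at least $(\sqrt\delta\rho-1)/2\ge\sqrt\delta\rho/4$. It follows that $F(t_1)\le e^{-1/(6\sqrt\delta)}F(t_0)$. ∎

### A.4 Proof of Theorem 4.2

For the lower bound in the weak regime, take $\gamma=1/\ln q$ in Theorem 4.1. Then $\ln B=(1+o(1))\ln q$, so $\log_2R=(1+o(1))\ell$.

For the upper bound, define
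$$\rho_k=\frac2\delta(2+\sqrt\delta)^k,\qquad t_k=\rho_k-1,\qquad F(t_k)=\theta u_k^2\rho_k^4.$$
Since $F$ is nonincreasing, $u_{k+1}\le u_k/4$. Let $L$ be the first index with $F(t_L)\le\rho_L^4$. Lemma A.1(iv) gives $T\le3\rho_L$.

We count the indices $k<L$ at which Lemma A.2 does not apply. By Lemma 3.1, at most $8\tau/\theta$ of them have $u_k$ or $u_k'$ not quiet. Also, $\Lambda_k=\sqrt{\theta F(t_k)}/\delta$ satisfies $\Lambda_{k+1}\le e^{-1/4}\Lambda_k$ by Lemma A.1(iii). So at most $1+4\ln(1+2\tau)$ indices have $a_0\Lambda_k\in(\frac12,\tau]$. The total is $o(\ell)$.

At every other index, (1) and Lemma A.2 give
$$F(t_{k+1})\le q^{-2+o(1)}F(t_k),$$
uniformly over instances. We have $F(0)\le n(1+\tau)$, and $F(t_k)>1$ for $k<L$. There are therefore at most $(1+o(1))\ell$ such indices. Thus $L\le(1+o(1))\ell$, and
$$\log_2T\le\log_2(6/\delta)+L\log_2(2+\sqrt\delta)\le(1+o(1))\ell.$$

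Finally, let $\tau=\Theta(\ln n)$. Theorem 4.1 with $\gamma=\frac12$ has $B=O(1)$ and $R=n^{\Omega(1)}$. Lemma A.1(iv) at $t=0$ gives $T\le1+2(n(1+\tau))^{1/4}$. ∎

## B Additional Details for Section 5

### B.1 Structure of the Flow

Translate so that $X^\star=0$, and put $G=\mathcal HX$ and $J=\|G\|_*$. Inclusion (6) is the subgradient flow of $X\mapsto\|\mathcal HX\|_*$ for the inner product $\langle X,\mathcal HY\rangle$.

We use the following form of Brezis's theorem [16, Theorems 3.1–3.2]. The subgradient flow of a finite convex function on a finite-dimensional Hilbert space has a unique Lipschitz solution. Its right derivative exists at every time, and the negative of that derivative is a subgradient. The speed is nonincreasing, and the function decreases at the rate of the squared speed.

Writing $-S(t)$ for the right derivative, we obtain that
$$N(t):=\langle S,\mathcal HS\rangle\ \text{ is nonincreasing},\qquad \dot J=-N\quad\text{a.e.}$$
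The conditions in (6) force $S$ to map each right singular vector of a nonzero singular value of $G$ to the corresponding left singular vector. Also $\|X(t)\|\le1+t$.

**Lemma B.1.** *For all $t\ge0$ and $w>0$:*

*(i) $\operatorname{rank}G\le\kappa N$ and $N\le\kappa n$.*

*(ii) $J\le(1+t)N$.*

*(iii) $\|\mathcal HS\|_*\le2\kappa N$.*

*(iv) $N(t+w)\le J(t)/w$.*

*Proof.* Part (i) follows from $\operatorname{rank}G\le\|S\|_F^2\le n$ and (5). For (ii), Cauchy–Schwarz gives
$$J^2=\langle S,\mathcal HX\rangle^2\le N\langle X,G\rangle\le N(1+t)J.$$
For (iii), part (i) and monotonicity show that $G(t+w)-G(t)$ has rank at most $2\kappa N(t)$. Dividing by $w$ and letting $w\downarrow0$ gives the same rank bound for $\mathcal HS$. Now use $\|\mathcal HS\|_F^2\le\kappa N$. Part (iv) follows by integrating $\dot J=-N$. ∎

### B.2 Quiet Scales for Noncommuting Outliers

Diagonalize $\mathcal E$ to write $\mathcal E=\mathcal A\Delta\mathcal A^*$. Here $\Delta$ is a diagonal sign matrix and $\mathcal A\lambda=\sum_m\lambda_mA_m$, with
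$$\sum_m\|A_m\|_F^2\le\tau,\qquad \|\mathcal A\|^2\le\kappa-1.$$
Let $a_i^2$ be the eigenvalues of $C=\sum_mA_mA_m^\top$. They sum to at most $\tau$, and quiet scales now refer to these $a_i$.

**Lemma B.2.** *If $u$ is quiet, then for all matrices $Y,Z$,*
$$|\mathcal A^*Z|\le\theta u\|Z\|+\|Z\|_*/u,\tag{11}$$
$$|\mathcal A^*Y|\le\kappa^2\big(\theta u\|Y\|+\|\mathcal HY\|_*/u\big).\tag{12}$$

*Proof.* Let $\Pi$ be left multiplication by the spectral projector of $C$ onto the eigenvalues with $ua_i\ge1$. Put $\Pi^\perp=I-\Pi$ and $\mathcal B=\Pi^\perp\mathcal A$. For every vector $p$, Cauchy–Schwarz gives $|p^\top(\mathcal A\lambda)|^2\le|\lambda|^2p^\top Cp$. Summing row norms in an eigenbasis of $C$ gives the first bound below, and restricting $p$ to the complementary eigenspace gives the second:
$$\|\Pi\mathcal A\lambda\|_*\le\theta u|\lambda|,\qquad \|\mathcal B\lambda\|\le|\lambda|/u.$$
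By duality, $|\mathcal A^*\Pi Z|\le\theta u\|Z\|$ and $|\mathcal B^*Z|\le\|Z\|_*/u$. Adding these proves (11).

For (12), put $\lambda=\mathcal A^*Y$. Substitute $Y=\mathcal HY-\mathcal A\Delta\lambda$ in the second term of $\lambda=\mathcal A^*\Pi Y+\mathcal B^*Y$. This gives
$$(I+\mathcal B^*\mathcal B\Delta)\lambda=\mathcal A^*\Pi Y+\mathcal B^*\mathcal HY.$$
We have $I+\mathcal B\Delta\mathcal B^*=\Pi+\Pi^\perp\mathcal H\Pi^\perp\succeq\kappa^{-1}I$. Therefore
$$(I+\mathcal B^*\mathcal B\Delta)^{-1}=I-\mathcal B^*(I+\mathcal B\Delta\mathcal B^*)^{-1}\mathcal B\Delta$$
has norm at most $1+\kappa(\kappa-1)\le\kappa^2$. The two dual bounds finish the proof. ∎

**Lemma B.3.** *Write $\rho=1+t_0$ and $N(t_0)=\theta u^2>0$, and set $u'=3\kappa^3\theta u/\delta$. If $u$ and $u'$ are quiet and $1+t_1=(2+5\delta)\rho$, then*
$$N(t_1)\le(6\kappa^3\theta/\delta)^2N(t_0).$$

*Proof.* Inequality (12) and Lemma B.1(ii)–(iii) give
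$$|\mathcal A^*S(t)|\le\delta u'\quad(t\ge t_0),\qquad |\mathcal A^*X(t_0)|\le\rho\delta u'.$$
Put $b=\delta\theta u'^2$. By (11) at $u'$, every $Z$ with $\|Z\|\le1$ satisfies
$$|\langle Z,\mathcal ES(t)\rangle|\le b+\delta\|Z\|_*,\qquad |\langle Z,\mathcal EX(t_0)\rangle|\le\rho(b+\delta\|Z\|_*).\tag{13}$$

We measure the gradient's singular values above a falling threshold. Let
$$\omega(t)=(1+\delta)\rho-(1-\delta)(t-t_0),$$
which vanishes at $t'=t_0+\rho(1+\delta)/(1-\delta)$. On $[t_0,t']$, define the Lipschitz function
$$\Phi(t)=\sum_i\big(\sigma_i(G(t))-\omega(t)\big)_+=\max_{\|Z\|\le1}\big\{\langle Z,G(t)\rangle-\omega(t)\|Z\|_*\big\}.$$
Since $G=X+\mathcal EX$ and $\|X(t_0)\|\le\rho$, inequality (13) gives $\Phi(t_0)\le\rho b$.

Fix an interior time at which $\Phi$ and $G$ are differentiable. Take the maximizer $Z$ that sums the singular dyads of $G$ with $\sigma_i>\omega$. Then $\langle Z,S\rangle=\|Z\|_*$. With this $Z$ held fixed, the expression in braces touches $\Phi$ from below, so the two derivatives agree. Using $\dot G=-S-\mathcal ES$ and (13),
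$$\dot\Phi=-\|Z\|_*-\langle Z,\mathcal ES\rangle+(1-\delta)\|Z\|_*\le b.$$
Hence $J(t')=\Phi(t')\le2\rho b/(1-\delta)\le4\rho b$. Since $t_1\ge t'+\delta\rho$, Lemma B.1(iv) gives
$$N(t_1)\le4b/\delta=4\theta u'^2=(6\kappa^3\theta/\delta)^2N(t_0).\qquad∎$$

### B.3 Proof of Theorem 5.1

**Upper bound.** Start at $t_0=0$ and write $N(t_k)=\theta u_k^2$. Stop when $N(t_k)<1/\kappa$, since Lemma B.1(i) then forces $X(t_k)=0$. Otherwise choose the next time as follows.

- If $u_k$ and $u_k'$ are quiet, multiply $1+t_k$ by $2+5\delta$. By Lemma B.3 and (1), this multiplies $N$ by at most $q^{-2+o(1)}$.
- If either is not quiet, multiply $1+t_k$ by $5$. By Lemma B.1(ii) and (iv), this multiplies $N$ by at most $1/4$.

For large $n$, both cases give $u_{k+1}\le u_k/2$. By Lemma 3.1, the second case occurs at most $8\tau/\theta=o(\ell)$ times. Since $N(0)\le\kappa n$, the first occurs at most $(1+o(1))\ell$ times. Therefore
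$$T\le(2+5\delta)^{(1+o(1))\ell}\,5^{o(\ell)}=2^{(1+o(1))\ell}.$$

**Lower bound.** Use $B$, $s$ and the projectors from Appendix A.1, with $\gamma=1/\ln q$. Set
$$\mathcal E=-\frac1q\sum_{j,m=0}^sW_{jm}\,\frac{P_j}{\sqrt{r_j}}\otimes\frac{P_m}{\sqrt{r_m}}.$$
For general $\tau$ in the weak regime, let $W$ be the adjacency matrix of the path on $\{0,\dots,s\}$. For fixed $\tau$, let $W$ be the all-ones matrix. This second choice gives (7), with $\beta_n=(s+1)/q=O(1/\ln q)$.

In both cases $\operatorname{tr}|\mathcal E|\le(2s+1)/q\le\tau$, and the largest row sum of $W/q$ tends to zero. So (5) holds for large $n$.

The span of the projectors is invariant under $\mathcal H$. The subgradient flow of $J$ restricted to this span moves each $x_j$ with velocity in $-\partial|\cdot|(g_j)$, where $G=\sum_jg_jP_j$. It therefore solves (6), and by uniqueness it is the flow from $X(0)=I$. For $0\le j\le s$,
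$$g_j=x_j-\frac1q\sum_mW_{jm}B^{j-m}x_m.$$

These coordinates stay nonnegative. Indeed, put $\tilde x_j=\sqrt{r_j}\,x_j$. If $\tilde x_j=\min_{m\le s}\tilde x_m<0$, then
$$\sqrt{r_j}\,g_j\le\Big(1-\frac1q\sum_mW_{jm}\Big)\tilde x_j<0.$$
So the minimum has positive derivative almost everywhere that it is negative, and it cannot fall below zero.

Since $B/q\ge1/\gamma$, it follows that $g_j\le x_j-x_{j-1}/\gamma$ for $1\le j\le s$. Put $y=1+t$ and $R_j=(2/(1+\gamma))^j$. We claim that $x_j=y$ while $y\le R_j$. For $j=0$ this is the initial condition. If it holds for $j-1$, then (8) gives $x_{j-1}>\gamma y\ge\gamma x_j$ whenever $y<R_j$. Thus $g_j<0$ and $\dot x_j=1$, which proves the claim.

Consequently $\|X(t)\|=1+t$ for all $t\le R_s-1$, and $R_s=2^{(1+o(1))\ell}$. ∎
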